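# Graphical model selection for tensor data without normality or separability: four samples are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tensor normal model, a few independent tensors determine the conditional independence graph of every way, because all fibers of a way share the same parameters. We show that this blessing of dimensionality needs neither normality nor separability. Each entry may have its own unknown conditional distribution, discrete or continuous, and correlations need not decay. Under bounded degree, an average edge strength condition and local regularity, four independent tensors suffice to recover all the graphs exactly. The number of fibers in each way need only be logarithmic in its length. Three tensors do not suffice, however large they are. For categorical data we determine the minimax edge strength in every way and for every sample size $N\ge4$. We also give a quasi-polynomial algorithm, and a low-degree bound suggesting that polynomial time is not possible in general.

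*AMS subject classifications:* 62H22, 62C20, 62M40

*Keywords:* Effective sample size; Markov random field; Minimax rate; Nonparametric graphical model; Tensor data

## 1. Introduction

Many experiments produce arrays with several indices, such as gene by time by condition. The arrays are large, but the experiment is repeated only a few times. The yeast data analyzed by He, Yin, Li and Wang [13], for example, consist of four arrays of size $404\times12\times2$. A basic aim is to find one conditional independence graph for each index, or way, of the array.

He et al. [13] studied this problem for $N$ independent normal tensors of size $m_1\times\cdots\times m_K$ with a separable covariance matrix. Write $m=\prod_km_k$ and $M_k=m/m_k$. Their main message is that large dimensions help: the effective sample size for the $k$-th graph is $NM_k$. They closed by asking for a treatment of non-normal data.

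Related and later work supplied efficient algorithms with guarantees [18,24], and bounds for the unpenalized estimator that are free of condition numbers [8,12]. Normality has been relaxed to Gaussian copulas [20] and to elliptical laws [7], in both cases with a separable scatter matrix. Kronecker sums [9] replace separability by another form of parameter sharing. In all these models the fibers can be pooled because they repeat the same parameters.

The graphs themselves make sense for any distribution: two indices are non-adjacent when their slices are conditionally independent given the other slices. We ask whether a bounded number of tensors determines the graphs when the fibers share *nothing but the graphs*. The unknown parameters can then outnumber the observed values.

Existing results do not cover this situation. General methods for Markov random fields [3,11] use order $\log m$ samples, which is necessary for graphs without product structure [22]. One-sample methods assume translation invariant conditional laws [5] or a small family of Ising interaction matrices [6]. Results on graphs common to several populations [21,23] concern precision matrices of independent populations.

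This paper answers the question as follows.

- Four samples suffice once $M_k\ge C\log m_k$ for every $k$ (Theorem 1). No parametric form, stationarity or mixing condition is assumed.
- With three samples, no estimator beats blind guessing in the worst case, even for binary data (Theorem 2).
- For categorical data and $N\ge4$, the smallest recoverable edge strength in way $k$ satisfies
$$\theta_k^2\asymp\frac1N\Big(\sqrt{\frac{\log m_k}{M_k}}+\frac{\log m_k}{M_k}\Big)$$
(Theorem 3).
- Recovery takes time $m^{O(\log m)}$, and polynomial time when bounded-degree supergraphs are known for all ways but one (Theorem 4). In general, polynomial tests of degree $c\log^2m$ fail (Theorem 5).

Several ingredients are borrowed. Canonne, Diakonikolas, Kane and Stewart [4] use four observations per stratum to test conditional independence in a stratified table. Their lower bound matches three moments, and we adapt that construction in Theorem 2. Our concentration lemma combines Besag's coding method [1], also used in [5], with the coloring argument of [15]. Checking a neighborhood by enlarging it follows [3], selection by weighted tests follows [2], and the product form of our score follows [10]. The use of seeds comes from graph matching [19]. A square-root gain from pooling appears in the Gaussian edge tests of [21].

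Two difficulties are specific to tensors. First, the cells to be pooled are dependent, and a valid test in one way requires the unknown graphs of all the other ways. Second, those graphs cannot be handled by a plain union bound. When $K=2$, a row edge is supported by only $m_2$ pairs of cells, while there are $\exp\{\Theta(m_2\log m_2)\}$ column graphs. We therefore select all the graphs together, in such a way that the signal from the missing edges of a competitor also pays for its false edges.

Section 2 describes the model and Section 3 the estimator. Section 4 gives the algorithm, Section 5 states the theorems, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Tensor data and the graph of each way

Let $V=[m_1]\times\cdots\times[m_K]$, with all $m_k\ge2$, be the set of *cells*. The *slice* $V_{k,a}=\{u\in V:u_k=a\}$ has $M_k$ cells. A *fiber* of way $k$ is obtained by fixing all coordinates except the $k$-th, so there are $M_k$ such fibers.

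For $d\ge1$, let $\mathcal G_d$ be the set of tuples $G=(G_1,\dots,G_K)$ in which $G_k$ is a graph on $[m_k]$ of maximum degree at most $d$. We identify graphs with their edge sets and apply set operations to tuples componentwise. Put
$$G[u]=\{v\in V:\ v_k=u_k\text{ or }\{u_k,v_k\}\in G_k,\text{ for every }k\},\qquad G(u)=G[u]\setminus\{u\}.$$
Throughout, $D=(2d+1)^K$. Thus $|J[u]|\le D$ for every $J\in\mathcal G_{2d}$.

The entries of the tensor $\mathbf Y$ lie in a separable metric space $\mathcal X$, and $|x|$ denotes distance from a base point. Let $\mu$ be a Borel measure that is finite on bounded sets. We assume that $\mathbf Y$ has a positive density with respect to $\mu^{\otimes V}$, and write $\pi_u(x\mid y)$ for the conditional density of $Y_u$ given the other entries. We observe independent copies $\mathbf Y^1,\dots,\mathbf Y^N$.

To compare conditional laws, fix a measurable map $\phi$ from $\mathcal X$ into the unit ball of a separable Hilbert space, and set
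$$g_u(y)=\int\phi(x)\,\pi_u(x\mid y)\,\mu(dx).$$
For finite $\mathcal X$ we take $\phi(x)$ to be the indicator vector of $x$. For Euclidean $\mathcal X$ one can take the feature map of the Gaussian kernel. In both cases $g_u(y)$ determines the conditional law.

Fix also a compact set $\mathcal C\subseteq\mathcal X$ whose nonempty relatively open subsets have positive measure, and scale $\mu$ so that $\mu(\mathcal C)=1$. The *influence* of a set $S$ of cells on $u$ is
$$\iota_u(S)=\sup\{\|g_u(y)-g_u(y')\|:\ y,y'\in\mathcal C^V,\ y=y'\text{ outside }S\}\le2.$$

We say that the law of $\mathbf Y$ *has graphs $G\in\mathcal G_d$ with strengths $\theta_1,\dots,\theta_K\in(0,1]$* if the following hold.

**(M)** For every $u$, $\pi_u(\cdot\mid y)$ depends only on $y_{G(u)}$.

**(S)** For every $k$ and every ordered pair $(a,b)$ adjacent in $G_k$,
$$\frac1{M_k}\sum_{u\in V_{k,a}}\iota_u(V_{k,b})^2\ge\theta_k^2.$$

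The pairwise, local and global Markov properties agree for positive densities [17]. Hence (M) says that non-adjacent slices are conditionally independent given the remaining slices. Condition (S) asks only that an edge be visible on average over its slice. The interaction may change sign and form from cell to cell, and may vanish in most cells.

We call the law **regular** if, for constants $L\ge1$ and $\delta_R>0$ ($R>0$), it satisfies three further conditions.

**(R1)** $\pi_u(x\mid y)\le L$ always, and $\pi_u(x\mid y)\ge\delta_R$ whenever $|x|\le R$ and $|y_v|\le R$ for all $v\in G(u)$.

**(R2)** $\|g_u(y)-g_u(y')\|\le L\max_v\operatorname{dist}(y_v,y'_v)$ for $y,y'\in\mathcal C^V$.

**(R3)** $\mathrm E\prod_{u\in S}(1+|Y_u|)^{1/L}\le L^{|S|}$ for all $S\subseteq V$.

Condition (R3) allows polynomial tails, and it is automatic for bounded $\mathcal X$ when $L$ is large. We refer to $K,d,L,(\delta_R)$ and $(\mathcal X,\mu,\mathcal C)$ as the *model constants*.

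We call the law **$(q,\delta)$-categorical** if $\mathcal X=\mathcal C$ has $q\ge2$ elements and all single-cell conditional probabilities are at least $\delta$. Such laws are regular. They include Ising and Potts models with arbitrary bounded couplings and fields, at any fixed temperature, as well as models with higher-order interactions.

The tensor normal model with bounded degrees and the eigenvalue bounds of [13] is also regular, with $\mathcal C=[0,1]$ and the Gaussian kernel. Its conditional laws are normal, with bounded regression coefficients and variances bounded above and below, which gives (R1) and (R2). Condition (R3) follows from $\prod_{S}(1+|Y_u|)\le\sum_{\pm}\exp(\sum_S\pm Y_u)$. Let $\boldsymbol\Omega_k$ be the precision matrix of way $k$. Moving one neighbor in the same fiber from $0$ to $1$ shifts the conditional mean by $|\Omega_k(a,b)|/\Omega_k(a,a)$. So (S) holds with $\theta_k$ proportional to the smallest such ratio over the edges.

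## 3. Four-sample scores and the estimator

Let $H\subseteq J$ be tuples with $J\in\mathcal G_{2d}$. For a cell $u$, put $A=H(u)$ and $B=J(u)$. The score $T_u(H,J)$ measures whether the entries in $B\setminus A$ affect $Y_u$ once those in $A$ are fixed.

Suppose that samples 1 and 2 agree on $B$, samples 3 and 4 agree on $B$, and all four agree on $A$. If $B$ contains the true neighborhood, then
$$Z_u=\big\langle\phi(Y_u^1)-\phi(Y_u^3),\ \phi(Y_u^2)-\phi(Y_u^4)\big\rangle$$
has conditional mean $\|g_u(\mathbf Y^1)-g_u(\mathbf Y^3)\|^2$. These means are nonnegative, so they cannot cancel across cells. They vanish if $A$ already contains the true neighborhood.

**Regular laws.** Partition $\mathcal C$ into finitely many Borel bins of diameter at most $h$, and discard the bins of measure zero. Let $w(x,x')=1/\mu(I)$ if $x$ and $x'$ lie in the same bin $I$, and let $w(x,x')=0$ otherwise. Define
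$$T_u(H,J)=W_uZ_u,\qquad W_u=\prod_{v\in B}w(Y_v^1,Y_v^2)\,w(Y_v^3,Y_v^4)\prod_{v\in A}w(Y_v^1,Y_v^3).\tag{1}$$

**Categorical laws.** Here we use all $N$ samples. For distinct $z,z'\in\mathcal X^B$ with $z_A=z'_A$, let $r=r(z,z')$ be the largest integer such that both configurations occur in at least $2r$ samples. Split the first $2r$ samples showing $z$ into two halves, and let $\bar\phi_1,\bar\phi_2$ be the averages of $\phi(Y^n_u)$ over the halves. Define $\bar\phi_3,\bar\phi_4$ in the same way from $z'$. Omitting terms with $r=0$, put
$$T_u(H,J)=q^{-2D}\sum_{(z,z')}r(z,z')\,\langle\bar\phi_1-\bar\phi_3,\ \bar\phi_2-\bar\phi_4\rangle.\tag{2}$$

For a nonempty set $U$ of cells, let $\bar T_U(H,J)$ be the average of $T_u(H,J)$ over $U$.

**Lemma 1.** *Let $N\ge4$ and $0<\theta\le1$. Use (1) for regular laws, or (2) for categorical laws. There are a threshold $t(\theta)>0$, an exponent $\gamma(\theta)>0$ and, for (1), a choice of bins with the following property. Let the law satisfy (M) for $G$, let $G\cup H\subseteq J\in\mathcal G_{2d}$, and let $U$ be a fixed nonempty set of cells.*

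(a) *If $G\subseteq H$, then $P\{\bar T_U(H,J)>t(\theta)\}\le2e^{-\gamma(\theta)|U|}$.*

(b) *If $\sum_{u\in U}\iota_u(V\setminus H[u])^2\ge\theta^2|U|$, then $P\{\bar T_U(H,J)\le t(\theta)\}\le2e^{-\gamma(\theta)|U|}$.*

*For (1), the choices depend only on $\theta$ and the model constants. For (2), with $\kappa=\delta^{4D}/(64q^{2D})$, one can take*
$$t(\theta)=\kappa N\theta^2,\qquad\gamma(\theta)=\frac{\kappa^2}{4qD^4}\min(N\theta^2,N^2\theta^4).\tag{3}$$

Fix an error probability $\alpha\in(0,1/2]$. Define the *length* of a tuple $F$ by
$$\ell(F)=\sum_k|F_k|\,\ell_k,\qquad\ell_k=\log(Km_k/\alpha).$$
A *challenge* is a tuple $F\in\mathcal G_d$ with at least one edge. Let $k=k(F)$ be the first index maximizing $|F_k|\ell_k$. Let $U(F)$ be the union of the slices $V_{k,a}$ over all endpoints $a$ of edges of $F_k$. We say that $F$ *refutes* $H\in\mathcal G_d$ if
$$\bar T_{U(F)}(H,H\cup F)>t(\theta_k),$$
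where the bins are those chosen for $\theta_k$. The estimator is
$$\widehat G=\text{a shortest }H\in\mathcal G_d\text{ that no challenge refutes}.\tag{4}$$
If there is no such $H$, we return the empty graphs. The estimator uses the model constants and the lower bounds $\theta_k$. It does not estimate any conditional law.

## 4. Computation

A direct search in (4) takes exponential time. The following algorithm first builds a short list of candidates. It uses $s_k=\lceil C'\ell_k\rceil$ seed fibers in way $k$, where the constant $C'$ is chosen in the proof of Theorem 4.

**Algorithm 1.**

1. For each $k$, draw $s_k$ distinct fibers of way $k$ uniformly at random. Let $U_{k,a}$ be the set of cells of $V_{k,a}$ on these fibers.
2. For each $k$, enumerate all guesses of the neighborhoods, in the graphs $G_l$ with $l\ne k$, of the fixed coordinates of these fibers. Given a guess, every set $S\subseteq[m_k]\setminus\{a\}$ of proposed neighbors of $a$ determines a product neighborhood for each cell of $U_{k,a}$.
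3. For each guess and each $a$, consider such sets $S,S'$ of size at most $d$. Compute the scores tuned to $\theta_k/2$, with $A$ determined by $S$ and $B$ by $S\cup S'$. Reject $S$ if, for some $S'$, their average over $U_{k,a}$ exceeds $t(\theta_k/2)$. Select a smallest unrejected $S$.
4. If the selected sets are the neighborhoods of a graph on $[m_k]$, add that graph to a list $\mathcal L_k$.
5. Apply (4) to the candidates $H\in\mathcal L=\prod_k\mathcal L_k$, using only challenges of the form $H'\setminus H$ with $H'\in\mathcal L$.

## 5. Theoretical results

All the results hold in finite samples. The first shows that the number of tensors need not grow with the dimensions.

**Theorem 1** (*Four samples suffice*)**.** *Let $N=4$, and let the law be regular with graphs $G\in\mathcal G_d$ and strengths $\theta_1,\dots,\theta_K$. There is a constant $C$, depending only on the strengths and the model constants, such that if*
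$$M_k\ge C\log(Km_k/\alpha)\qquad\text{for }k=1,\dots,K,\tag{5}$$
*then the estimator (4) with score (1) satisfies $P(\widehat G=G)\ge1-\alpha$.*

Condition (5) allows very unequal dimensions. For a matrix, the number of rows may be exponential in the number of columns, with both graphs unknown.

The next theorem shows that no growth of the dimensions can replace the fourth sample.

**Theorem 2** (*Three samples do not suffice*)**.** *Let $N\le3$, and suppose that $M_k\ge16(Kd)^2\log(Km_k)$ for all $k$. For every $G\in\mathcal G_d$ there is a prior on $(2,1/5)$-categorical laws with graphs $G$ and strengths $\theta_k=1/(25Kd)$, such that the marginal distribution of $(\mathbf Y^1,\dots,\mathbf Y^N)$ does not depend on $G$. Consequently, for every estimator $\widetilde G$, one of these laws satisfies*
$$P(\widetilde G=G)\le1/|\mathcal G_d|.$$

In particular, no test for a single edge improves on a coin toss in the worst case. The laws used are Ising models in which each entry interacts with at most one other. Multiplying the entries by independent half-normal variables gives the same obstruction for regular continuous laws, with $\mathcal C=[-1,-1/2]\cup[1/2,1]$.

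We next find how weak the edges may be, separately in each way.

**Theorem 3** (*Minimax edge strength*)**.** *Consider $(q,\delta)$-categorical laws with graphs in $\mathcal G_d$ and strengths $\theta_1,\dots,\theta_K$.*

(i) *There is an absolute constant $C_0$ such that, if $N\ge4$ and*
$$N\theta_k^2\ge\delta^{-C_0D}\Big(\sqrt{\frac{\ell_k}{M_k}}+\frac{\ell_k}{M_k}\Big)\qquad\text{for all }k,\tag{6}$$
*then the estimator (4) with score (2) satisfies $P(\widehat G=G)\ge1-\alpha$.*

(ii) *Let $\delta\le1/(2q)$. Suppose that, for some $k$, we have $\theta_k\le1/q$ and*
$$N\theta_k^2\le\frac12\Big(\sqrt{\frac{\log m_k}{M_k}}+\frac{\log m_k}{M_k}\Big).\tag{7}$$
*Then every estimator $\widetilde G$ has $P(\widetilde G=G)\le\sqrt{2/(m_k-1)}$ under some law in the class.*

Define the effective sample size $n_k$ by writing the recovery threshold as $\theta_k^2\asymp\log m_k/n_k$. In the tensor normal model $n_k=NM_k$ [13,18]. For general categorical tensors with fixed $K,d,\delta$, with $N\ge4$ and with $M_k\ge\log m_k$, Theorem 3 gives
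$$n_k\asymp N\sqrt{M_k\log m_k}.$$
Without shared parameters, the gain from the other ways is thus essentially the square root of the gain under separability.

The exponential dependence on $d^K$ in (6) is unavoidable. Let each $G_k$ be a disjoint union of cliques of size $d+1$, so that $V$ splits into blocks of $(d+1)^K$ cells. Give the blocks independent binary laws in which the all-plus configuration has twice the weight of any other. This law has $\delta=1/3$ and $\theta_k=\sqrt2/6$. Its $N$ samples are within total variation $Nm\,2^{-(d+1)^K}$ of uniform noise, whose graphs are empty. Hence, for fixed $K\ge2$, equal dimensions and fixed small $\delta$ and $\theta_k$, the largest degree that four binary samples can handle has order exactly $(\log m)^{1/K}$.

For running times, an evaluation of $w$ or of $\langle\phi(x),\phi(x')\rangle$ counts as one operation.

**Theorem 4** (*Running time*)**.** *In the setting of Theorem 1, with a larger constant in (5), Algorithm 1 returns $G$ with probability at least $1-2\alpha$ in $m^{O(\log(m/\alpha))}$ operations. If graphs of bounded degree containing $G_2,\dots,G_K$ are known, then $(m/\alpha)^{O(1)}$ operations suffice.*

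The second case covers an unknown gene network combined with ways that are short, or that have a known spatial or temporal range. The last theorem gives evidence that some such information is needed for polynomial time.

**Theorem 5** (*Low-degree barrier*)**.** *Let $K=d=2$ and $m_1=m_2=3n$ with $n\ge2$. Let $Q$ be the law of $N$ matrices of independent uniform signs. There is a mixture $P$ of $N$-sample laws, each $(2,1/4)$-categorical with nonempty graphs and $\theta_1^2=\theta_2^2=1/6$, such that*
$$|\mathrm E_Pf-\mathrm E_Qf|\le\frac{\sqrt{\operatorname{Var}_Qf}}{\sqrt n-1}$$
*for every polynomial $f$ in the data of degree at most $(\log n)^2/(16N)$.*

For $N=4$ and large $n$, Algorithm 1 distinguishes $P$ from $Q$. Failure of all polynomials up to a super-logarithmic degree is commonly read as evidence against polynomial-time tests [16]. It is not a proof of computational hardness.

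## 6. Conclusions and discussion

The benefit of high dimensions observed in [13] survives when the fibers share only their graphs. Dropping normality and parameter sharing has two statistical costs. At least four tensors are needed, and for categorical data the factor $M_k$ in the effective sample size becomes $\sqrt{M_k\log m_k}$.

The results have limits. The constants grow exponentially with the neighborhood size, so the theorems give no useful numerical guarantee for arrays as small as the yeast data. We report no simulations. For continuous laws we have not determined the optimal dependence on $\theta_k$ and $N$. It also remains to identify broad classes, with all graphs unknown, for which four samples can be used in polynomial time.

## Appendix

We use two results of Hoeffding [14]. A variable $X$ with values in an interval of length $c$ satisfies $\mathrm Ee^{\lambda(X-\mathrm EX)}\le e^{\lambda^2c^2/8}$. The mean of $s$ draws without replacement from a population in such an interval falls more than $x$ below its expectation with probability at most $e^{-2sx^2/c^2}$.

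### Lemma 2 and its proof

Given $J\in\mathcal G_{2d}$, put $\Lambda_u=\bigcup_{v\in J[u]}J[v]$. Then $|\Lambda_u|\le D^2$, and by symmetry each cell lies in at most $D^2$ of these sets. Let $\mathcal F_u$ be generated by the entries of all samples outside $\Lambda_u$.

**Lemma 2.** *For $u\in U$, let $X_u$ be a function of the data on $\Lambda_u$ with $\mathrm E(e^{X_u}\mid\mathcal F_u)\le1$. Then $P(\sum_{u\in U}X_u\ge x)\le e^{-x/D^4}$.*

**Proof.** Each $\Lambda_u$ meets at most $D^4$ of the sets $\Lambda_v$, including itself. Greedy coloring therefore splits $U$ into $D^4$ classes, possibly empty, within which these sets are disjoint.

If $u\ne v$ are in the same class, then $X_v$ is $\mathcal F_u$-measurable. Removing one factor at a time by conditioning gives $\mathrm E\exp(\sum_{\text{class}}X_u)\le1$. Hölder's inequality then gives $\mathrm E\exp(D^{-4}\sum_UX_u)\le1$, and Markov's inequality finishes the proof. □

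### Proof of Lemma 1

Write $\iota_u=\iota_u(V\setminus H[u])$. Let $\mathcal E_u\supseteq\mathcal F_u$ be generated by all the data outside the cell $u$. Given $\mathcal E_u$, the variables $\phi(Y_u^n)$ are independent with means $g_u(\mathbf Y^n)$. Since $G\subseteq J$, these means depend only on $Y_B^n$.

The conditional density of one entry given any set of other entries is an average of its full conditional densities. By the chain rule, the density of $Y_B^n$ given $\mathcal F_u$ is therefore at most $L^D$ for regular laws. For categorical laws, every configuration on $B$ has conditional probability at least $\delta^D$. The samples remain independent given $\mathcal F_u$.

**Part a. Categorical laws.** Condition on $\mathcal E_u$, and consider a term of (2) with $r\ge1$. It has the form $\langle\Delta+\xi,\Delta+\xi'\rangle$, where
$$\Delta=\sqrt r\,\{g_u(z)-g_u(z')\}$$
and $\xi,\xi'$ are independent centered vectors in $\mathbb R^q$.

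For $x\in\mathbb R^q$, the variable $\langle x,\xi\rangle$ is a sum of $2r$ independent terms, each with range at most $\|x\|\sqrt{2/r}$. Hence $\mathrm Ee^{\langle x,\xi\rangle}\le e^{\|x\|^2/2}$, and the same holds for $\xi'$. Replacing first $\xi'$ and then $\xi$ by a standard normal vector can thus only increase the moment generating function of the term. Evaluating the normal integral gives, for $|\lambda|\le1/2$,
$$\mathrm E\big(e^{\lambda\langle\Delta+\xi,\Delta+\xi'\rangle}\mid\mathcal E_u\big)\le(1-\lambda^2)^{-q/2}\exp\Big(\frac{\lambda\|\Delta\|^2}{1-\lambda}\Big)\le\exp\Big(q\lambda^2+\frac{\lambda\|\Delta\|^2}{1-\lambda}\Big).\tag{A.1}$$

There are at most $q^{2D}$ terms in (2), so Hölder's inequality lets us combine these bounds. Let $0\le\lambda\le1/2$. If $G\subseteq H$, then every $\Delta$ vanishes, and
$$\mathrm E(e^{\lambda T_u}\mid\mathcal F_u)\le e^{q\lambda^2}.\tag{A.2}$$

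For general $H$, suppose that $\iota_u>0$, and fix a pair $(z,z')$ in (2) with $\|g_u(z)-g_u(z')\|=\iota_u$. Apply (A.1) with $-\lambda$, and keep the negative contribution of this pair only:
$$\mathrm E(e^{-\lambda T_u}\mid\mathcal E_u)\le\exp\{q\lambda^2-s\,r(z,z')\},\qquad s=\frac{\lambda\iota_u^2}{2q^{2D}}\le1.$$

Divide the samples into $\lfloor N/4\rfloor\ge N/8$ disjoint quadruples. The number $r(z,z')$ is at least the number of quadruples showing $(z,z,z',z')$ on $B$. Given $\mathcal F_u$, these events are independent, and each has probability at least $\delta^{4D}$. Using $1-e^{-s}\ge s/2$, we obtain
$$\mathrm E(e^{-\lambda T_u}\mid\mathcal F_u)\le\exp(q\lambda^2-N\delta^{4D}s/16)=\exp(q\lambda^2-2\kappa\lambda N\iota_u^2).\tag{A.3}$$
When $\iota_u=0$, (A.3) follows directly from (A.1).

Take $t=\kappa N\theta^2$ and $\lambda=\min\{1/2,\,t/(2q)\}$. Apply Lemma 2 with
$$X_u=\lambda T_u-q\lambda^2\ \text{ for (a)},\qquad X_u=-\lambda T_u-q\lambda^2+2\kappa\lambda N\iota_u^2\ \text{ for (b)}.$$
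Its hypothesis holds by (A.2) and (A.3). In each case the event in question implies $\sum_UX_u\ge\lambda t|U|/2$. Since $\lambda t/(2D^4)\ge\min(t,t^2)/(4qD^4)$, this proves the lemma with the values (3).

**Part b. Regular laws.** We choose a truncation level first and the bin size last.

*Large entries are rare.* Let $\mathcal X_R=\{x:|x|\le R\}$. Let $I_u$ indicate that all four samples lie in $\mathcal X_R$ throughout $\Lambda_u$.

Suppose that $I_u=0$ for at least $\theta^2|U|/12$ cells of $U$. Then at least $\theta^2|U|/(12D^2)$ observed values on $\bigcup_{U}\Lambda_u$ lie outside $\mathcal X_R$. This union has at most $D^2|U|$ cells. By (R3), independence of the samples and Markov's inequality,
$$P\Big\{\sum_U(1-I_u)\ge\frac{\theta^2|U|}{12}\Big\}\le L^{4D^2|U|}(1+R)^{-\theta^2|U|/(12LD^2)}\le e^{-|U|}\tag{A.4}$$
for $R$ large enough in terms of $L,D,\theta$. Fix such an $R$ with $\mathcal C\subseteq\mathcal X_R$.

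*Bounds for the weights.* Regard $W_u$ as a function of four configurations $z^1,\dots,z^4$ on $B$. The measure $\nu=W_u\,\mu^{\otimes4|B|}$ is a probability measure. Under it, the coordinates of $z^1$ and of $z^3_{B\setminus A}$ are independent with law $\mu|_{\mathcal C}$, and the remaining coordinates are drawn from the matching bins. The density bound above gives
$$\mathrm E(W_u\mid\mathcal F_u)\le L^{4D}.\tag{A.5}$$

For a lower bound, condition one sample on all its entries outside $B$, and let $f$ be the conditional density on $B$. Suppose that its entries in $\Lambda_u\setminus B$ lie in $\mathcal X_R$. Every $v\in B$ has $G(v)\subseteq\Lambda_u$. Changing one coordinate at a time and using (R1), we get
$$f(z)\ge(\delta_R/L)^{|B|}f(z')\qquad\text{for }z,z'\in\mathcal X_R^B.$$
Integration over $z'$ gives $f(z)\ge\zeta^D\int_{\mathcal X_R^B}f$, where $\zeta=\delta_R/\{L\mu(\mathcal X_R)\}\le1$. Multiply over the four samples and then average given $\mathcal F_u$. For every measurable set $\Gamma$ of quadruples of configurations, this yields
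$$\mathrm E(W_u1_\Gamma\mid\mathcal F_u)\ge\zeta^{4D}\,\nu(\Gamma)\,\mathrm E(I_u\mid\mathcal F_u).\tag{A.6}$$

*The mean of the score.* Put $\Delta=g_u(\mathbf Y^1)-g_u(\mathbf Y^3)$ and $\Delta'=g_u(\mathbf Y^2)-g_u(\mathbf Y^4)$. Then $\mathrm E(T_u\mid\mathcal E_u)=W_u\langle\Delta,\Delta'\rangle$. Let $\epsilon=L^{4D+2}h^2$.

If $G\subseteq H$ and $W_u>0$, the four samples share their bins on $G(u)$. Then (M) and (R2) give $\|\Delta\|,\|\Delta'\|\le Lh$, and (A.5) gives
$$\mathrm E(T_u\mid\mathcal F_u)\le\epsilon.\tag{A.7}$$
For general $H$, we still have $\|\Delta-\Delta'\|\le2Lh$ when $W_u>0$. In that case
$$\langle\Delta,\Delta'\rangle\ge\|(\Delta+\Delta')/2\|^2-L^2h^2.\tag{A.8}$$

Let $U'=\{u\in U:\iota_u>\theta/2\}$. Since $\iota_u\le2$, the hypothesis of (b) implies $|U'|\ge\theta^2|U|/6$. For $u\in U'$, choose $y,y'\in\mathcal C^V$ that agree on $A$ and satisfy $\|g_u(y)-g_u(y')\|\ge\theta/2$.

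Put $\eta=\theta/(16L)$ and require $h\le\eta$. Let $\Gamma$ be the set on which $z^1$ is coordinatewise within $\eta$ of $y$ on $B$, and $z^3$ is within $\eta$ of $y'$ on $B\setminus A$. Then $\nu(\Gamma)\ge\beta^{2D}$, where
$$\beta=\inf_{x\in\mathcal C}\mu\{x'\in\mathcal C:\operatorname{dist}(x,x')\le\eta\}.$$
Covering $\mathcal C$ by finitely many balls of radius $\eta/2$ shows that $\beta>0$.

On $\Gamma\cap\{W_u>0\}$, the configurations $z^1,z^2$ are within $2\eta$ of $y_B$, and $z^3,z^4$ are within $2\eta$ of $y'_B$. Hence $\|(\Delta+\Delta')/2\|\ge\theta/2-4L\eta=\theta/4$ there. Combining (A.5), (A.6) and (A.8) gives, for every $u\in U$,
$$\mathrm E(T_u\mid\mathcal F_u)\ge\kappa'1_{\{u\in U'\}}\mathrm E(I_u\mid\mathcal F_u)-\epsilon,\qquad\kappa'=\frac{\theta^2\zeta^{4D}\beta^{2D}}{16}.\tag{A.9}$$

*Concentration.* The constant $\kappa'$ does not depend on the bins. Set $t=\kappa'\theta^2/24$, and fix bins with $h\le\eta$ so small that $\epsilon\le t/2$. Define
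$$\xi_u=T_u-\epsilon\ \text{ for (a)},\qquad\xi_u=\kappa'1_{\{u\in U'\}}I_u-\epsilon-T_u\ \text{ for (b)}.$$
These variables depend only on the data on $\Lambda_u$. They have nonpositive means given $\mathcal F_u$, by (A.7) and (A.9). Since there are finitely many bins, $|\xi_u|\le C_1$ for a constant $C_1$ depending only on $\theta$ and the model constants.

By Hoeffding's lemma, Lemma 2 applies to $X_u=\lambda\xi_u-\lambda^2C_1^2/2$. Taking $\lambda=t/(2C_1^2)$ gives
$$P\Big(\sum_U\xi_u\ge\frac{t|U|}2\Big)\le\exp\Big(-\frac{t^2|U|}{8C_1^2D^4}\Big).$$
The event in (a) implies the event on the left. So does the event in (b) outside the exceptional set of (A.4), because there $\kappa'\sum_{U'}I_u\ge2t|U|$. The lemma follows with $\gamma=\min\{1,\,t^2/(8C_1^2D^4)\}$. □

### Proof of Theorem 1

We prove, for either score, that $P(\widehat G=G)\ge1-\alpha$ whenever
$$\gamma(\theta_k)M_k\ge3Kd\,\ell_k\qquad\text{for all }k.\tag{A.10}$$
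Theorem 1 then holds with $C=3Kd/\min_k\gamma(\theta_k)$.

Let $F$ be a challenge and $k=k(F)$. The edges of $F_k$ have at least $2|F_k|/d$ distinct endpoints. By (A.10) and the choice of $k$,
$$\gamma(\theta_k)|U(F)|\ge6K|F_k|\ell_k\ge6\ell(F).\tag{A.11}$$
Summing over all tuples of graphs, including the empty tuple, we also have
$$\sum_Fe^{-3\ell(F)}=\prod_k(1+e^{-3\ell_k})^{\binom{m_k}2}\le e^{\alpha^3/4}\le1+\frac\alpha8.\tag{A.12}$$

By Lemma 1(a) and (A.11), a given challenge $F$ refutes $G$ with probability at most $2e^{-6\ell(F)}$. By (A.12), the probability that any challenge refutes $G$ is at most $\alpha/4$.

Now let $H\in\mathcal G_d$ satisfy $H\ne G$ and $\ell(H)\le\ell(G)$. Put $F=G\setminus H$ and $F'=H\setminus G$. Then $\ell(F')\le\ell(F)$, the tuple $F$ is a challenge, and $G\subseteq H\cup F\in\mathcal G_{2d}$.

Let $k=k(F)$. Each slice $V_{k,a}$ in $U(F)$ comes with an edge $\{a,b\}\in G_k\setminus H_k$. For $u\in V_{k,a}$, the slice $V_{k,b}$ is disjoint from $H[u]$, so $\iota_u(V\setminus H[u])\ge\iota_u(V_{k,b})$. By (S), the hypothesis of Lemma 1(b) holds on $U(F)$. Therefore
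$$P(F\text{ does not refute }H)\le2e^{-6\ell(F)}\le2e^{-3\ell(F)}e^{-3\ell(F')}.$$
The pair $(F,F')$ determines $H$. By (A.12), these probabilities sum to at most $2(\alpha/8)(1+\alpha/8)\le\alpha/2$.

With probability at least $1-\alpha$, the following event thus occurs:

**(E)** No challenge refutes $G$, and every other $H\in\mathcal G_d$ with $\ell(H)\le\ell(G)$ is refuted by $G\setminus H$.

On (E) we have $\widehat G=G$. □

### Proof of Theorem 2

Fix $G\in\mathcal G_d$. A *copy* of an edge $\{a,b\}\in G_k$ is the pair of cells in positions $a,b$ of a fiber of way $k$. Each cell belongs to at most $Kd$ copies of edges.

Let every cell that belongs to a copy choose one of its copies uniformly and independently. Keep the copies chosen by both their cells. The kept pairs are disjoint. The $M_k$ copies of a given edge are kept independently, each with probability at least $(Kd)^{-2}$. By Chernoff's bound, fewer than $M_k/(2K^2d^2)$ of them are kept with probability at most
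$$\exp\{-M_k/(8K^2d^2)\}\le(Km_k)^{-2}.$$
These bounds sum to less than one over all edges. We may therefore fix a set of disjoint pairs that contains at least a fraction $1/(2K^2d^2)$ of the copies of every edge.

Let $\epsilon=1/5$. For $|x|\le2$ and $s=\pm1$, define a law on $\{-1,1\}^2$ by
$$p_{x,s}(y,y')=\tfrac14\{1+\epsilon x(y+sy')+\epsilon^2syy'\}.$$
The prior assigns parameters independently to the pairs and to the unpaired cells. Each pair receives the law $p_{x,s}$, where $s$ is a uniform sign and $x$ takes the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. Each unpaired cell receives mean $\pm\epsilon$ with a uniform sign. Given the parameters, the pairs and unpaired cells are independent. The same parameters are used for all samples.

Within a pair, each conditional law is proportional to the two weights $24$ and $26\pm10x$. All conditional probabilities are therefore at least $1/5$. Flipping one entry changes the conditional mean of the other by
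$$\frac{2\epsilon^2|1-x^2|}{1-\epsilon^2x^2}\ge2\epsilon^2\qquad(x=0,\pm2).$$
The squared influence is thus at least $2\epsilon^4$. Conditions (M) and (S) follow, with $\theta_k=1/(25Kd)$.

For $N\le3$, the probability of any $N$ observations of a pair is a polynomial of degree at most three in $x$. The first three moments of $x$ are $0,1,0$, the same as those of a uniform sign; this is the moment matching of [4]. Replacing $x$ by a uniform sign therefore leaves the marginal law of the data unchanged.

For $x=\pm1$ we have $p_{x,s}=\frac14(1+\epsilon xy)(1+\epsilon xsy')$, and $x$ and $xs$ are independent uniform signs. The marginal law of the data is thus the law $Q$ under which all cells are independent, each with its own random mean $\pm\epsilon$. It does not depend on $G$.

Finally, some $G$ has $Q(\widetilde G=G)\le1/|\mathcal G_d|$. The same bound holds for some law in the support of its prior. □

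### Proof of Theorem 3

(i) Put $C_2=12KdqD^4/\kappa^2\ge1$. By (3), condition (A.10) holds if $N\theta_k^2\ge C_2(\sqrt{\ell_k/M_k}+\ell_k/M_k)$ for every $k$. Since $2\le q\le1/\delta$ and $Kd\le D$, we have $C_2\le\delta^{-C_0D}$ for an absolute constant $C_0$.

(ii) Let $\psi$ equal $1$ on one letter, $-1$ on another and $0$ elsewhere. For a pair $e\subseteq[m_k]$, let $G^e$ be the tuple whose only edge is $e$, in way $k$. Give the $M_k$ copies of $e$ the laws
$$q^{-2}\{1+\tfrac12s\,q\theta_k\,\psi(y)\psi(y')\},$$
independently, with an independent uniform sign $s$ for each copy. All other cells are independent and uniform. The conditional probabilities are at least $1/(2q)$, and the influence within each copy is $\sqrt2\,\theta_k$. So these laws belong to the class.

Let $Q$ be the uniform law of the data, and let $\mathsf L_e$ be the likelihood ratio of the mixture over signs. Put $x=N\theta_k^2$. Since $\psi$ has mean $0$ and variance $2/q$ under the uniform law,
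$$\mathrm E_Q\mathsf L_e^2=\Big\{\frac{(1+\theta_k^2)^N+(1-\theta_k^2)^N}2\Big\}^{M_k}\le(\cosh x)^{M_k}\le e^{M_k\min(x,x^2)}.$$
Condition (7) implies $\min(x,x^2)\le\log m_k/M_k$, so $\mathrm E_Q\mathsf L_e^2\le m_k$.

Let $n_*=\binom{m_k}2$. Two applications of the Cauchy–Schwarz inequality bound the average success probability by
$$\frac1{n_*}\sum_e\mathrm E_Q\big(\mathsf L_e1_{\{\widetilde G=G^e\}}\big)\le\frac{\sqrt{m_k}}{n_*}\sum_eQ(\widetilde G=G^e)^{1/2}\le\sqrt{\frac{m_k}{n_*}}=\sqrt{\frac2{m_k-1}}.\qquad\square$$

### Proof of Theorem 4

Fix $k$. By Hoeffding's bound for sampling without replacement, with probability at least $1-m_k^2e^{-s_k\theta_k^4/16}$ the seed fibers satisfy
$$\frac1{s_k}\sum_{u\in U_{k,a}}\iota_u(V_{k,b})^2\ge\frac{\theta_k^2}4$$
for all ordered adjacent pairs $(a,b)$. Condition on such fibers, which are independent of the data, and consider the correct guess in Step 2. Let $S_0$ be the true set of neighbors of $a$.

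For any $S'$, apply Lemma 1(a) with $H=G$ and with $J$ obtained by adding the edges from $a$ to $S'$. This bounds the probability that $S'$ causes $S_0$ to be rejected.

For $S\not\supseteq S_0$, let $H$ be $G$ with the neighbors of $a$ in way $k$ replaced by $S$, and let $J=G\cup H$. Lemma 1(b), at strength $\theta_k/2$, bounds the probability that $S'=S_0$ fails to reject $S$.

In both applications $J\in\mathcal G_{2d}$, and there are at most $m_k^{d+1}$ events of each kind. If none occurs, then $S_0$ is the unique smallest unrejected set for every $a$. Hence
$$P(G\notin\mathcal L)\le\sum_k\Big(m_k^2e^{-s_k\theta_k^4/16}+4m_k^{d+1}e^{-\gamma(\theta_k/2)s_k}\Big)\le\alpha$$
for $C'$ large enough. Enlarge $C$ in (5) so that $s_k\le M_k$.

The event (E) concerns all candidates at once. If it occurs and $G\in\mathcal L$, then Step 5 returns $G$, even though the list depends on the data.

For each $k$ there are at most $m^{dKs_k}$ guesses, and each takes polynomial time. Step 5 makes at most $|\mathcal L|^2$ comparisons. This proves the first time bound.

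Suppose that bounded-degree supergraphs of $G_2,\dots,G_K$ are known. For $k=1$, guess only subsets of the known neighborhoods, which leaves $2^{O(s_1)}$ guesses. For $k\ge2$, also read the neighborhoods in way 1 from a member of $\mathcal L_1$, which leaves $|\mathcal L_1|2^{O(s_k)}$ guesses. The correct guess is retained whenever $G_1\in\mathcal L_1$, and all lists have size $(m/\alpha)^{O(1)}$. □

### Proof of Theorem 5

Index both rows and columns by $\{1,2,3\}\times[n]$. Draw independent uniform permutations $\sigma_r,\tau_r$ of $[n]$ for $r=1,2,3$. For each $(i,j)\in[n]^2$, give the three cells
$$\big((r,\sigma_r(i)),\,(r,\tau_r(j))\big),\qquad r=1,2,3,$$
the law $\frac18(1+\frac12y_1y_2y_3)$. The triples are independent, and all other entries are independent uniform signs. Let $P$ be the law of $N$ samples that share the permutations.

Given the permutations, both graphs are disjoint unions of triangles, and all conditional probabilities are at least $1/4$. For each edge, one third of the cells in either slice have squared influence $1/2$. This gives $\theta_1^2=\theta_2^2=1/6$.

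Put $D_0=(\log n)^2/(16N)$. For a set $S$ of observed entries, let $\chi_S$ be their product. These products form an orthonormal basis under $Q$. By the Cauchy–Schwarz inequality it suffices to prove
$$\sum_{0<|S|\le D_0}(\mathrm E_P\chi_S)^2\le(\sqrt n-1)^{-2}.\tag{A.13}$$

The mean $\mathrm E_P\chi_S$ vanishes unless $S$ lies in the three diagonal blocks. In that case $S$ consists of three subsets $S_1,S_2,S_3$ of $[n]^2\times[N]$. Given the permutations, the mean is $2^{-|S_1|}$ if the three sets $(\sigma_r,\tau_r)^{-1}S_r$ coincide, and it is zero otherwise.

The sets must therefore lie in a single orbit $O$ under row and column permutations, and they then coincide with probability $|O|^{-2}$. An orbit contains $|O|^3$ triples. So the left side of (A.13) is at most $\sum_O|O|^{-1}$, summed over orbits of nonempty sets of size at most $D_0$.

Consider the orbits whose members occupy exactly $a$ rows and $b$ columns. Since $a,b\le D_0\le n^{1/4}$,
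$$|O|\ge\binom na\binom nb\ge n^{3(a+b)/4}.$$
Every such orbit has a representative inside $[a]\times[b]\times[N]$. Their number is therefore at most
$$\sum_{j\le D_0}\binom{Nab}j\le e^{2\sqrt{NabD_0}}\le e^{(a+b)\sqrt{ND_0}}=n^{(a+b)/4}.$$
The first inequality is immediate if $Nab\le D_0$. Otherwise it follows by bounding the sum by $x^{-D_0}(1+x)^{Nab}\le\exp(D_0/x+xNab)$ with $x=\sqrt{D_0/(Nab)}$.

Hence $\sum_O|O|^{-1}\le\sum_{a,b\ge1}n^{-(a+b)/2}=(\sqrt n-1)^{-2}$, which is (A.13). □
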